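# Sharp Algorithmic Thresholds in Empirical Risk Minimization for Random-Access Algorithms with Linear Time and Sublinear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex empirical risk minimization is believed to have a sharp algorithmic threshold, attained by approximate message passing (AMP). The known evidence concerns algorithms that are stable, or whose updates have a prescribed form. We prove that AMP is optimal in a class defined only by its use of time and space.

We are given $n$ samples from a Gaussian multi-index model in dimension $d$, with $n/d\to\alpha$. An algorithm may fetch $O(n)$ samples, with repetitions and in any adaptively chosen order. It may compute arbitrarily between fetches, and may keep $o(d^2)$ bits.

For smooth noisy links with a stable Bayes AMP fixed point, we show that the training and test errors available to such algorithms are exactly those available to AMP. This includes hard phases. For arbitrary links we prove a Parisi-type bound on the training error. No complexity assumption is used.

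## 1 Introduction

Montanari and Zhou [MZ26] study non-convex empirical risk minimization (ERM) when the sample size is proportional to the dimension. They compute the errors of a two-stage AMP algorithm, and expect that no polynomial-time algorithm does better.

Results in this direction restrict the form of the algorithm. Huang, Sellke and Sun [HSS26] determine which one-dimensional projections of unlabeled Gaussian data can be found by Lipschitz algorithms. For estimation, AMP is optimal among first-order methods [CMW20, MW24] and, in the spiked Wigner model, among low-degree polynomials [FJSW26]. These classes do not accommodate programs that hash their input, search exhaustively, or use what they have seen to decide what to read next. A lower bound for all polynomial-time algorithms is out of reach, so we ask the following.

> **Q** *Which training and test errors are achievable by arbitrary algorithms with random access to the data, in linear time and sublinear space?*

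We show that the answer is given by AMP, which itself belongs to this class. To our knowledge, this is the first sharp algorithmic threshold proved for time- and space-bounded algorithms with adaptive random access.

### 1.1 Technical setting: Multi-index model and random access

**Assumption 1.** The matrix $W_*$ is uniform on $O(d,k)$, the set of $d\times k$ matrices with orthonormal columns. Given $W_*$, the samples are i.i.d., with $x_i\sim\mathsf N(0,I_d)$ and $y_i=\varphi(W_*^{\mathsf T}x_i,\varepsilon_i)$ for independent noise $\varepsilon_i$. We write $(Y,G)$ for a copy of $(y_i,W_*^{\mathsf T}x_i)$. We let $n/d\to\alpha\in(0,\infty)$ with $k,m$ fixed.

To $W\in O(d,m)$ we associate
$$\mathsf S(W)=\Big(W_*^{\mathsf T}W,\ \frac1n\sum_{i=1}^n\delta_{(y_i,W^{\mathsf T}x_i)}\Big).$$
For a bounded Lipschitz loss $\ell$, both the training error $n^{-1}\sum_i\ell(y_i,W^{\mathsf T}x_i)$ and the test error are continuous functions of $\mathsf S(W)$.

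**Definition 1.1.** A *random-access algorithm* has a memory state in $\{0,1\}^S$. At each step the state determines an index $i$, and is then replaced by a function of itself and $(x_i,y_i)$. The output is a function of the final state. All these functions are measurable and otherwise arbitrary. They may depend on $d$, the step number and a random seed.

A sequence of such algorithms is *frugal* if it makes at most $Bn$ steps, for a constant $B\ge1$, and $S=o(d^2)$.

Stochastic gradient methods run for a bounded number of epochs are frugal under any sampling rule. So are methods that repeatedly select or sketch $o(d/\log d)$ samples and process them by exhaustive search.

### 1.2 Connection with time–space lower bounds

Memory lower bounds in learning usually concern data streamed in a fixed order [Raz18, DH24, GHPS26]. Given a few intermediate memory states, disjoint blocks of such a stream are independent. This is the basis of reductions to communication complexity. It fails under random access, since a sample can be reread together with different samples each time.

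Definition 1.1 describes a general branching program whose variables are the samples. Lower bounds for branching programs [BRS93, Ajt02, BSSV03] cut the computation into segments and classify variables by the segments that read them. We borrow this step. Those arguments then fix most of the input. This does not suit ERM, because most of the samples already determine a near-optimal solution.

### 1.3 General approach

Given the memory states between segments, the data form a Markov random field. We use this to show that a newly computed direction has Gaussian projections on the samples that were not read while computing it. Revealing a vanishing fraction of the segments makes "newly computed" mean the same thing for nearly all samples. A Hilbert space argument then bounds the non-Gaussian part of the projections, with the sharp constant $1/\alpha$.

The revealing step is a form of pinning [Mon08, RT12]. Our treatment of adaptive addressing draws on cell sampling [PTW10] and direct product decoding [IJKW10].

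### 1.4 Summary of main results and paper organization

**Optimality of AMP.** Section 2 identifies the limits of $\mathsf S(W)$ available to frugal algorithms (Theorem 2.2). It also bounds their overlap with $W_*$ (Theorem 2.3).

**Causal representation and Parisi bound.** Section 3 states the underlying structure theorem (Theorem 3.2), which needs no assumption on the link. It yields a bound in terms of the Parisi functional of [MZ26] (Corollary 3.3).

Sections 4–6 prove the three theorems. The remaining proofs are in the appendices. We do not treat algorithms that make polynomially many passes, or that pay only for individual entries of a sample.

### 1.5 Definitions and notation

The matrix $X$ has rows $x_i$, and $X_A$ consists of the rows in $A$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2$ norms. On $\mathbb R^n$ we put $\|u\|^2=n^{-1}\sum_iu_i^2$. Probability measures are compared in the bounded Lipschitz metric. Conditional relative entropies are averaged over the conditioning variables.

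## 2 Main results (I): Optimality of AMP

### 2.1 The AMP achievable set

We use the orthogonalized form of state evolution, as in [MW24].

**Definition 2.1.** Let $\omega\sim\mathrm{Unif}[0,1]$ and $g_1,\dots,g_T\sim\mathsf N(0,1)$ be independent of each other and of $(Y,G)$. An *AMP system* consists of variables $Z_t=\lambda_t^{\mathsf T}G+g_t$ and $h_t=h_t(Y,\omega,Z_1,\dots,Z_{t-1})$ such that
$$\alpha\,\mathbb E[h_sh_t]=\delta_{st},\qquad \lambda_t=\alpha\,\mathbb E\Big[h_t\Big(G-\sum_{s<t}\lambda_sg_s\Big)\Big].$$
We let $\mathscr F^{\rm AMP}$ be the closure of the set of pairs
$$\Big(R,\ \mathrm{Law}\Big(Y,\sum_tc_t(Z_t+h_t)\Big)\Big),\qquad R=\sum_t\lambda_tc_t^{\mathsf T},$$
over all AMP systems and all $c_t\in\mathbb R^m$ with $R^{\mathsf T}R+\sum_tc_tc_t^{\mathsf T}=I_m$.

**Assumption 2.** Given $G=g$, the label has a density $p(y|g)>0$ relative to the law of $Y$. The function $g\mapsto\log p(y|g)$ is $C^2$. Its oscillation and its first two derivatives are bounded by $\Lambda(y)$, where $\mathbb E\Lambda(Y)^2<\infty$.

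This covers bounded smooth links (with bounded derivatives) under Gaussian noise, logistic labels with random flips, and purely random labels.

For $0\preceq q\preceq I_k$, split $G$ into independent Gaussians $\hat G_q\sim\mathsf N(0,q)$ and $G-\hat G_q$. Put
$$\Psi=\nabla_g\log p(Y|G),\qquad \psi_q=\mathbb E[\Psi\mid Y,\hat G_q],\qquad F(q)=I-\big(I+\alpha\mathbb E[\psi_q\psi_q^{\mathsf T}]\big)^{-1}.$$
The map $F$ is the state evolution of Bayes AMP. It is continuous, and increasing by the tower property. Hence $q_{\rm Bayes}=\lim_jF^j(0)$ exists, is a fixed point, and satisfies $q_{\rm Bayes}\prec I$.

**Assumption 3.** There are $\bar q\succeq0$ arbitrarily close to $q_{\rm Bayes}$ with $F(\bar q)\prec\bar q$.

This always holds for random labels. It also holds for all but countably many $\alpha$ with $q_{\rm Bayes}(\alpha)\succ0$: take $\bar q=q_{\rm Bayes}(\alpha')$ with $\alpha'\downarrow\alpha$. Other fixed points may exist, so hard phases are included.

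### 2.2 Statement of the results

**Theorem 2.2.** *Under Assumptions 1–3, the following hold.*

*(a) Upper bound. The output $\hat W\in O(d,m)$ of any frugal algorithm satisfies $\mathrm{dist}(\mathsf S(\hat W),\mathscr F^{\rm AMP})\to0$ in probability.*

*(b) Achievability. For every point of $\mathscr F^{\rm AMP}$ and every $\delta>0$, some frugal algorithm with $S=O(d\log d)$ has $\mathsf S(\hat W)$ within $\delta$ of that point, with probability tending to one.*

**Theorem 2.3.** *Under Assumptions 1–3, the output $\hat W\in O(d,m)$ of any frugal algorithm satisfies $W_*^{\mathsf T}\hat W\hat W^{\mathsf T}W_*\preceq q_{\rm Bayes}+o_P(1)I$.*

**Remark 2.4.** Equivalently, improving on AMP by a fixed amount in $Bn$ steps requires $\Omega(d^2)$ bits. This order is best possible. With $C(\delta)d^2$ bits one can store the data to constant precision and find the global optimum of a bounded Lipschitz loss within $\delta$.

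## 3 Main results (II): Causal representation and Parisi bound

**Definition 3.1.** A *causal control* over a random vector $\Upsilon$ consists of a filtration $(\mathcal G_t)_{t\le T}$ with $\Upsilon$ measurable in $\mathcal G_0$, vectors $c_t\in\mathbb R^m$, and variables $g_t,h_t$ such that:

- $g_t\sim\mathsf N(0,1)$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$;
- $h_t$ is $\mathcal G_{t-1}$-measurable, and $\alpha\,\mathbb E(\sum_tf_th_t)^2\le\sum_tf_t^2$ for all $f\in\mathbb R^T$.

We let $\mathscr C(\Upsilon)$ be the closure of the set of pairs $\big(\sum_tc_tc_t^{\mathsf T},\mathrm{Law}(\Upsilon,\sum_tc_t(g_t+h_t))\big)$.

**Theorem 3.2.** *Let $X$ have i.i.d. standard Gaussian entries. Let $\upsilon_1,\dots,\upsilon_n$ be deterministic marks whose empirical law converges to that of $\Upsilon$. If a frugal algorithm reading $X$ outputs $W\in\mathbb R^{d\times m}$ of bounded norm, then*
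$$\mathrm{dist}\Big(\Big(W^{\mathsf T}W,\ \frac1n\sum_i\delta_{(\upsilon_i,W^{\mathsf T}x_i)}\Big),\ \mathscr C(\Upsilon)\Big)\to0\quad\text{in probability.}$$

Now take $m=1$ and a bounded Lipschitz objective $\mathsf h(y,x)$. For $\mathsf c>0$ and $0\le\mu\in L^1[0,1]$, let $f_y$ solve
$$\partial_tf_y+\tfrac12\partial_x^2f_y+\tfrac12\mu(t)(\partial_xf_y)^2=0,\qquad f_y(1,x)=\sup_u\Big\{\mathsf h(y,x+u)-\frac{u^2}{2\mathsf c}\Big\}.$$
With $\gamma(t)=(\mathsf c+\int_t^1\mu)^{-1}$, the Parisi functional of [MZ26] is
$$\mathsf F(\mu,\mathsf c,r)=\mathbb E f_Y(|r|^2,r^{\mathsf T}G)+\frac1{2\alpha}\int_{|r|^2}^1\gamma(t)\,dt.$$

**Corollary 3.3.** *Under Assumption 1 alone, suppose a frugal algorithm outputs a unit vector $\hat w$ with $W_*^{\mathsf T}\hat w\to r$ in probability. Then*
$$\frac1n\sum_i\mathsf h(y_i,\hat w^{\mathsf T}x_i)\le\inf_{\mu\ge0,\ \mathsf c>0}\mathsf F(\mu,\mathsf c,r)+o_P(1).$$

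Here $\mu$ need not be monotone. Under the strong duality hypotheses of [MZ26, Section 6], their two-stage algorithm attains a saddle value $\mathsf F(\mu_*,\mathsf c_*,r_*)$. If $\mu_*\ge0$, it is therefore optimal among frugal algorithms with overlap $r_*$. We do not claim that this particular algorithm always exhausts $\mathscr F^{\rm AMP}$.

## 4 Causal representation: Proof of Theorem 3.2

### 4.1 Segments and types

Suppose the theorem fails, and fix seeds for which it fails. By compactness, there are a point $(\Sigma,\mathsf P)\notin\mathscr C(\Upsilon)$, a subsequence, and events $\mathcal E_d$ with $\mathbb P(\mathcal E_d)\ge e^{-o(d)}$, on which the pair in the theorem converges uniformly to $(\Sigma,\mathsf P)$.

By Gaussian singular value estimates and a union bound, we may assume that on $\mathcal E_d$, for all $A\subseteq[n]$,
$$\|n^{-1}X_AX_A^{\mathsf T}-\alpha^{-1}I\|_{\rm op}\le\eta(|A|/n)+o(1),\qquad\eta(x)=C\sqrt{x\log(e/x)}.\tag{4.1}$$

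Fix an integer $L$ and a multiple $N$ of $L$. We will let $d\to\infty$, then $N\to\infty$, then $L\to\infty$.

Precede the algorithm by a dummy pass that reads every row and stores nothing, and cut this pass into $N$ equal *segments*. Cut the actual computation into $N$ further equal segments, grouped into $L$ equal *phases*. Time $0$ is the end of the dummy pass, and time $l$ is the end of phase $l$.

Let $A_r$ be the set of rows read in segment $r$, and $I_l$ the set read in phase $l$. Then
$$|A_r|\le2Bn/N,\qquad |I_l|\le\varepsilon n,\qquad\varepsilon:=2B/L.$$

The *transcript* $\Pi_l$ lists the sets $A_r$ and the states between segments, up to time $l$. It takes $e^{o(d^2)}$ values. Whether a segment started in a given state reads exactly $A_r$ and ends in a given state depends only on $X_{A_r}$. Hence
$$\mathbf 1\{\Pi_l=\pi\}=\prod_r\mathbf 1\{X_{A_r}\in\Omega_{r,\pi}\}\tag{4.2}$$
for suitable sets $\Omega_{r,\pi}$.

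The *type* of a row at time $l$ is the nonempty set of segments that have read it by then. The *cell* $C^l_\tau$ consists of the rows of type $\tau$. For a set $\rho$ of segments, let $\mathcal F^l_\rho$ be generated by $\Pi_l$ and those $X_{A_r}$, $r\in\rho$, that have been read by time $l$.

### 4.2 The limit $d\to\infty$

A *refinement* passes to a subsequence and to subevents of $\mathcal E_d$ that still have probability $e^{-o(d)}$. A *vector* is a sequence of random elements of $(\mathbb R^d,|\cdot|)$ or $(\mathbb R^n,\|\cdot\|)$, bounded on $\mathcal E_d$.

A vector $v$ is *$\mathcal F$-spread* if for each $\delta>0$ there is $c>0$ such that, for large $d$ and all $\mathcal F$-measurable unit vectors $e$,
$$\mathbb P(\mathcal E_d,\ |\langle v,e\rangle|>\delta)\le e^{-cd}.$$
This property survives refinement. By a union bound, conditionally on $\mathcal E_d$:

> (4.3) An $\mathcal F$-spread vector has projection $o_P(1)$, uniformly, on any $e^{o(d)}$ many $\mathcal F$-measurable subspaces of dimension $o(d)$.

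**Lemma 4.1.** *After a refinement, any vector $v$ is the sum of an $\mathcal F$-measurable vector $\mathsf E_{\mathcal F}v$ and an $\mathcal F$-spread vector.*

*Proof.* Minimize $\limsup_d\sup_{\mathcal E_d}|v-a|$ over refinements and $\mathcal F$-measurable $a$. The infimum is attained along a diagonal sequence. If $v-a$ were not spread, then $\langle v-a,e\rangle>\delta$ would hold on a further refinement, for some measurable unit $e$. Then $a+\delta e$ would do strictly better. ∎

We *track* a countable family of vectors. It contains the columns of $W$, a bounded homeomorphic image of the marks, and the indicators of cells. It is closed under:

- rational linear combinations and $v\mapsto Xv$;
- $u\mapsto X^{\mathsf T}u/n$ and entrywise products, for vectors in $\mathbb R^n$ with bounded entries;
- a countable dense family of bounded Lipschitz functions, applied entrywise to tuples in $\mathbb R^n$;
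- all the maps $\mathsf E_{\mathcal F^l_\rho}$.

After countably many refinements and a diagonal argument, all inner products and all joint empirical laws of tracked vectors converge, uniformly on $\mathcal E_d$.

In the limit, the vectors in $\mathbb R^d$ span a Hilbert space $\mathcal H$. The maps $\mathsf E_{\mathcal F^l_\rho}$ become orthogonal projections $\mathsf E^l_\rho$ of $\mathcal H$, increasing in $l$ and $\rho$. The vectors in $\mathbb R^n$ become random variables on a space $(\Omega,P)$ describing a uniformly random row. Cells and the sets $I_l$ become events.

The matrix $X$ becomes a bounded operator $X:\mathcal H\to L^2(\Omega)$, and $X^{\mathsf T}/n$ becomes its adjoint $X^*$. Approximating $u$ by bounded tracked vectors in (4.1) gives
$$\big|\,|X^*u|^2-\|u\|^2/\alpha\,\big|\le\eta(2x)\|u\|^2\qquad\text{if }P(u\ne0)\le x\le\tfrac12.\tag{4.4}$$

Fix a set $\sigma$ of segments, to be thought of as revealed, and put $\mathsf V_l=\mathsf E^l_\sigma$. Call a tracked $u\in\mathbb R^n$ *local at time $l$* if $\mathbf 1_{C^l_\tau}u$ is $\mathcal F^l_{\sigma\cup\tau}$-measurable for every $\tau$.

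Let $\mathcal U_l$ be the $\sigma$-field on $\Omega$ generated by the local vectors. They are dense in $L^2(\mathcal U_l)$. Let $\bar{\mathcal U}_l$ contain the event $I_l$, agree with $\mathcal U_l$ on $I_l$, and agree with $\mathcal U_{l-1}$ on $I_l^c$. Thus
$$\mathcal U_{l-1}\subseteq\bar{\mathcal U}_l\subseteq\mathcal U_l.$$
We denote the conditional expectations by $\mathsf U_l$ and $\bar{\mathsf U}_l$. For $l=0$ we put $I_0=\emptyset$ and $\mathsf V_{-1}=0$, and let $\bar{\mathcal U}_0$ be generated by $\Upsilon$ and the type at time $0$.

The rows of $C^l_\tau$ are $\mathcal F^l_{\sigma\cup\tau}$-measurable, so
$$X\,\mathrm{ran}\,\mathsf V_l\subseteq L^2(\mathcal U_l),\qquad X^*(\mathbf 1_{C^l_\tau}u)\in\mathrm{ran}\,\mathsf E^l_{\sigma\cup\tau}\quad\text{for }u\in L^2(\mathcal U_l).\tag{4.5}$$

The next lemma is the only place where the memory bound is used. It is proved in Appendix A.

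**Lemma 4.2.** *Let $\tau$ be a type at time $l$, let $l'\in\{l,l+1\}$, and put $C'=C^{l'}_\tau$. Let $v\in\mathcal H$ be a limit of tracked vectors that are functions of $\Pi_{l'}$ and the rows outside $C'$. Conditionally on $\mathcal U_l$ and the event $C'$, the variable $Xv$ is Gaussian with variance $|v-\mathsf E^l_{\sigma\cup\tau}v|^2$.*

The conditional mean need not vanish. By linearity, several such variables are jointly Gaussian.

### 4.3 The limit $N\to\infty$

From now on $o(1)$ refers to $N\to\infty$. Call $\sigma$ *thin* if $|\sigma|=o(N)$. Call it *stable* for a bounded sequence $\zeta$ if no thin enlargement of $\sigma$ changes any $\mathsf V_l\zeta$ by more than $o(1)$. For sequences in $L^2(\Omega)$, use $\mathsf U_l$ and $\bar{\mathsf U}_l$ instead.

Along a subsequence, every thin $\sigma$ has a thin enlargement that is stable for $\zeta$. Indeed, the projections increase with $\sigma$, so it suffices to maximize the limit of $\sum_l|\mathsf V_l\zeta|^2$ by a diagonal argument.

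Stability survives thin enlargement of $\sigma$ and $o(1)$ changes in $\zeta$. We use only countably many vectors below, each built in finitely many steps from these projections and Lipschitz maps. Enlarging $\sigma$ after each step and diagonalizing, we obtain one thin $\sigma$ that is stable for all of them.

A type $\tau$ is *good* if $\tau\cap\sigma=\emptyset$ and $|\tau|\le\log\log N$. Let $\mathrm{Good}_l$ be the union of the good cells at time $l$. These events decrease in $l$. The mean size of a type is at most $B+1$, so $P(\mathrm{Good}_l)\to1$.

**Lemma 4.3.** *Let $\zeta=v+X^*u$, where $v\in\mathrm{ran}\,\mathsf V_l$ has bounded norm and $u$ is uniformly bounded and $\mathcal U_l$-measurable. Suppose $\sigma$ is stable for $\zeta$. Then $x=X\zeta-u/\alpha$ is within $o(1)$ in $L^2(\mathrm{Good}_l)$ of a variable $x^\circ$ with the following properties on $\mathrm{Good}_l$.*

*(i) Given $\mathcal U_l$, it is Gaussian with variance $|(1-\mathsf V_l)\zeta|^2+o(1)$.*

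*(ii) On $I_l^c$, given $\bar{\mathcal U}_l$, it is Gaussian with variance $|(1-\mathsf V_{l-1})\zeta|^2+o(1)$. For $l=0$ its conditional mean is zero.*

*Proof.* At a cost $o(1)$, set $u=0$ outside $\mathrm{Good}_l$. Write $\mathbf 1_\tau$ for the indicator of $C^l_\tau$. For good $\tau$, put
$$\zeta_\tau=v+\sum_{\tau':\,\tau'\cap\tau=\emptyset}X^*(\mathbf 1_{\tau'}u),\qquad x^\circ=\sum_{\tau\text{ good}}\mathbf 1_\tau X\zeta_\tau.$$
The cells omitted from $\zeta_\tau$ have measure at most $2B\log\log N/N$. Hence $|\zeta-\zeta_\tau|=o(1)$ uniformly in $\tau$.

No segment of $\sigma$ or of such a $\tau'$ reads $C^l_\tau$. By (4.5), Lemma 4.2 therefore applies to $\zeta_\tau$. Stability gives $\max_{\tau\text{ good}}|(\mathsf E^j_{\sigma\cup\tau}-\mathsf V_j)\zeta|=o(1)$ for each $j$. Using Lemma 4.2 with times $(l,l)$ and $(l-1,l)$ proves (i), and (ii) for $l\ge1$.

For $l=0$, the cell is deterministic and the vectors approximating $\zeta_\tau$ are independent of its rows. Their projections on these rows are then i.i.d. centered Gaussians. Deviations of the joint empirical law with the marks have probability $e^{-cd}$, which proves (ii).

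It remains to compare $x$ and $x^\circ$. Let $D=XX^*-\alpha^{-1}$, and let $B_\rho$ be the union of the good cells whose type contains $\rho$. On $\mathrm{Good}_l$, inclusion–exclusion gives
$$x-x^\circ=\sum_{\tau\cap\tau'\neq\emptyset}\mathbf 1_\tau D\mathbf 1_{\tau'}u=\sum_{\rho\ne\emptyset}(-1)^{|\rho|+1}\mathbf 1_{B_\rho}D\mathbf 1_{B_\rho}u.$$
Each $B_\rho$ has measure at most $2B/N$, and each point lies in at most $2^{\log\log N}$ of them. By (4.4) and Cauchy–Schwarz, the norm of this sum is at most $2^{\log\log N}\eta(4B/N)\|u\|=o(1)$. ∎

### 4.4 The budget constraint

Since $\mathsf V_LW=W$, we can write $W=\sum_{l=0}^L\Delta_l$ with $\Delta_l=(\mathsf V_l-\mathsf V_{l-1})W$. Define the predictable parts
$$H_l=\bar{\mathsf U}_lX\Delta_l\quad(l\ge1),\qquad H_0=0.$$
Below, $\delta_L$ denotes constants that do not depend on $N$ and tend to zero as $L\to\infty$.

**Proposition 4.4.** *Let $u$ be uniformly bounded and $f_1,\dots,f_L\in\mathbb R^m$. Then*
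$$\Big\langle u,\sum_lH_lf_l\Big\rangle\le(\alpha^{-1/2}+\delta_L)\,\|u\|\,\Big|\sum_l\Delta_lf_l\Big|+o(1).$$

*Proof.* Put $u_l=\mathsf U_lu$, $\bar u_l=\bar{\mathsf U}_lu$, $a_l=\bar u_l-u_{l-1}$ and $b_l=u_l-\bar u_l$. The variables $u_0,a_1,b_1,\dots$ are orthogonal. Define
$$\xi_0=(1-\mathsf V_0)X^*u_0,\qquad\bar\xi_l=\xi_{l-1}+(1-\mathsf V_{l-1})X^*a_l,\qquad\xi_l=\bar\xi_l+(1-\mathsf V_l)X^*b_l,$$
and $\xi=\xi_L$. Then $(1-\mathsf V_l)\xi_l=(1-\mathsf V_l)X^*u_l$, and
$$\langle u,H_lf_l\rangle=\langle X^*\bar u_l,\Delta_lf_l\rangle=\langle\xi,\Delta_lf_l\rangle.$$
It therefore suffices to bound $|\xi|$.

**The increments $b_l$.** Let $\zeta=(1-\mathsf V_l)X^*(u_l+\bar u_l)$ and $x=X\zeta-(u_l+\bar u_l)/\alpha$. Then
$$|\xi_l|^2-|\bar\xi_l|^2=\langle b_l,X\zeta\rangle=\|b_l\|^2/\alpha+\langle b_l,(\mathsf U_l-\bar{\mathsf U}_l)x\rangle.$$
Both variances in Lemma 4.3 equal $|\zeta|^2+o(1)$. By Pythagoras, $(\mathsf U_l-\bar{\mathsf U}_l)x=o(1)$ in $L^2(\mathrm{Good}_l\cap I_l^c)$. Since $b_l$ is bounded and vanishes on $I_l$,
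$$|\xi_l|^2-|\bar\xi_l|^2=\|b_l\|^2/\alpha+o(1).\tag{4.6}$$
The same argument at $l=0$, where the mean in (ii) vanishes, gives $|\xi_0|^2=\|u_0\|^2/\alpha+o(1)$.

**The increments $a_l$.** Now let $\zeta=(1-\mathsf V_{l-1})X^*u_{l-1}$ and $x=X\zeta-u_{l-1}/\alpha$. Then
$$|\bar\xi_l|^2-|\xi_{l-1}|^2\le|X^*a_l|^2+2\langle a_l,(\bar{\mathsf U}_l-\mathsf U_{l-1})x\rangle.\tag{4.7}$$

We first show that $a_l$ is concentrated on a small event. Let $\pi=P(I_l\mid\mathcal U_{l-1})$. On $I_l^c$, the variable $a_l$ equals a $\mathcal U_{l-1}$-measurable variable $a'$. From $\mathsf U_{l-1}a_l=0$ and Cauchy–Schwarz,
$$(1-\pi)^2a'^2\le\pi\,\mathsf U_{l-1}(a_l^2\mathbf 1_{I_l}).$$
So all but an $O(\sqrt\varepsilon)$ fraction of $\|a_l\|^2$ lies on $I_l\cup\{\pi>\sqrt\varepsilon\}$. This event has measure at most $\varepsilon+\sqrt\varepsilon$. By (4.4),
$$|X^*a_l|^2\le(\alpha^{-1}+\delta_L)\|a_l\|^2.$$

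For the cross term, apply Lemma 4.3(i) at time $l-1$. At time $l$, apply part (ii) on $I_l^c$ and part (i) on $I_l$. Pythagoras gives
$$\|\mathbf 1_{\mathrm{Good}_l}(\bar{\mathsf U}_l-\mathsf U_{l-1})x\|^2\le|\zeta|^2-P(I_l^c)|\zeta|^2-P(I_l)|(1-\mathsf V_l)\zeta|^2+o(1)\le\varepsilon|\mathsf V_l\zeta|^2+o(1).$$
Moreover $\mathsf V_l\zeta=(\mathsf V_l-\mathsf V_{l-1})(\xi-X^*a_l)$. The cross term in (4.7) is therefore at most
$$2\sqrt\varepsilon\,\|a_l\|\big(|(\mathsf V_l-\mathsf V_{l-1})\xi|+C\|a_l\|\big)+o(1).$$

Summing (4.6) and (4.7) over $l$ and using Cauchy–Schwarz, we get
$$|\xi|^2\le(\alpha^{-1}+\delta_L)\|u\|^2+2\sqrt\varepsilon\,\|u\|(|\xi|+C\|u\|)+o(1).$$
This proves the claim. ∎

### 4.5 Completing the proof

Let $\Sigma_l=\Delta_l^{\mathsf T}\Delta_l$, so that $\sum_l\Sigma_l=\Sigma$. On $\mathrm{Good}_l\cap I_l^c$, set $D_l=X\Delta_l-H_l$. Elsewhere, let $D_l$ be an independent $\mathsf N(0,\Sigma_l)$ vector.

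On $I_l$ we have $X\Delta_l=H_l$ by (4.5). Thus on $\mathrm{Good}_L$,
$$XW-\sum_l(D_l+H_l)=-\sum_l\mathbf 1_{I_l}D_l,$$
and the right side has second moment at most $\varepsilon\operatorname{Tr}\Sigma$.

Take a subsequential limit of $(\Sigma_l)$, and of $(\Upsilon,(H_l,D_l)_l)$ in law, as $N\to\infty$. By Lemma 4.3(ii), in the limit $D_l\sim\mathsf N(0,\Sigma_l)$ is independent of $(\Upsilon,H_{\le l},D_{<l})$.

Apply Proposition 4.4 with rational $f_l$, taking $u$ to be a truncation of $\sum_lH_lf_l$. Passing to the limit and removing the truncation gives
$$\mathbb E\Big(\sum_lH_lf_l\Big)^2\le(\alpha^{-1/2}+\delta_L)^2\sum_lf_l^{\mathsf T}\Sigma_lf_l.$$
In particular $H_l$ lies in the range of $\Sigma_l$.

Expand $D_l$ and $H_l/(1+\sqrt\alpha\,\delta_L)$ in an eigenbasis of $\Sigma_l$, scaled by the square roots of the eigenvalues. The coefficients form a causal control. Its distance from $(\Sigma,\mathsf P)$ tends to zero as $L\to\infty$. Since $\mathscr C(\Upsilon)$ is closed, this is a contradiction. ∎

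## 5 The overlap bound: Proof of Theorem 2.3

### 5.1 Technical preliminaries

We repeat the construction of Section 4, now with a hidden random $\theta=W_*$. The labels are included in every $\mathcal F^l_\rho$, but $\theta$ is not. If the theorem fails, we may assume that $\theta^{\mathsf T}\hat W\to R$ on $\mathcal E_d$, with $RR^{\mathsf T}\not\preceq q_{\rm Bayes}$.

We may give $\theta$ i.i.d. $\mathsf N(0,1/d)$ entries. Indeed, the event $|\theta^{\mathsf T}\theta-I|\le d^{-2}$ has probability $e^{-o(d)}$. By Assumption 2, the model conditioned on this event is within $o(1)$ in total variation of the one with teacher $\theta(\theta^{\mathsf T}\theta)^{-1/2}$.

We also track $\theta$, $\Psi$ and $\chi=\inf_gp(Y|g)/p(Y|G)$. We include in $\mathcal E_d$ the laws of large numbers for $(Y,G,\Psi,\chi)$ and for the tails of $\Lambda(Y)^2$.

On $\Omega$, define $dP^0=dP/p(Y|G)$. Under $P^0$, the vector $G=X\theta$ is standard Gaussian and independent of $Y$. The following variant of Lemma 4.2 is proved in Appendix B.

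**Lemma 5.1.** *In this setting Lemma 4.2 holds under $P^0$, and $v$ may also depend on $\theta$ and the labels.*

**Lemma 5.2.** *If $v\in\mathcal H$ is a limit of tracked functions of $(X,y)$, then $\theta^{\mathsf T}v=\alpha\,\mathbb E[\Psi\,Xv]$.*

*Proof.* Let $v$ be a unit vector computed from $(X,y)$, and let $\pi$ be the posterior density of $\theta$. The ratio $\pi(\theta+tve_a^{\mathsf T})/\pi(\theta)$ has mean one. Its logarithm equals
$$td\Big(\frac1d\sum_i\Psi_{ia}(Xv)_i-(\theta^{\mathsf T}v)_a\Big)$$
up to an error of at most $t^2d+\sum_i\Lambda(y_i)\min\{t^2(Xv)_i^2,2|t(Xv)_i|\}$.

Split this sum according to whether $\Lambda(y_i)\le|t|^{-1/2}$. On $\mathcal E_d$ the error is at most $|t|\delta d$, for any fixed $\delta>0$ and all small fixed $|t|$. By Markov's inequality with both signs of $t$, the bracket exceeds $2\delta$ in absolute value only on an exponentially unlikely part of $\mathcal E_d$. ∎

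### 5.2 One phase gains at most one step of Bayes AMP

Let $q_l=\lim_N\theta^{\mathsf T}\mathsf V_l\theta$ along a subsequence. Then $RR^{\mathsf T}\preceq q_L$.

We first note that $q_0=0$. The field $\mathcal F^0_\sigma$ is generated by the labels and a fixed $o(1)$ fraction of the rows. The projection of $\theta$ on the span of these rows has norm $o(1)$, by (4.1) and uniform integrability of $|G|^2$. The remainder is spread by rotational invariance.

We next prove
$$q_{l+1}\preceq F(q_l)+\delta_LI.\tag{5.1}$$

By Lemma 5.1, under $P^0$ and given $\mathcal U_l$, the vector $G$ is Gaussian with some mean $\hat G$. On good cells its covariance is $I-q_l+o(1)$. Since $G$ is standard Gaussian given $Y$, characteristic functions show that $\hat G$ is asymptotically $\mathsf N(0,q_l)$ and independent of $Y$.

Hence, under $P$, the triple $(Y,G,\hat G)$ converges in law to $(Y,G,\hat G_{q_l})$. Put $\psi=\mathsf U_l\Psi$ and $\Gamma=\alpha\mathbb E[\psi_{q_l}\psi_{q_l}^{\mathsf T}]$. Dominated convergence and Gaussian integration by parts give
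$$\alpha\mathbb E[\psi\psi^{\mathsf T}]\to\Gamma,\qquad\alpha\mathbb E[\psi G^{\mathsf T}]\to\Gamma(I-q_l).\tag{5.2}$$

Let $\zeta=v+X^*u$ be as in Lemma 4.3. Its proof also allows $|u|\le C\Lambda(Y)$. Under $P^0$, given $\mathcal U_l$, the pair $(G,x^\circ)$ is Gaussian on good cells. Its cross-covariance is $\beta+o(1)$, where $\beta=\theta^{\mathsf T}(1-\mathsf V_l)\zeta$.

Let $\bar p,\bar p',\bar p''$ be the conditional $P^0$-means of $p(Y|G)$, its gradient and its Hessian. Then $\psi=\bar p'/\bar p$, and Gaussian integration by parts gives
$$\mathbb E[(\Psi-\psi)x^\circ\mid\mathcal U_l]=(\bar p''/\bar p-\psi\psi^{\mathsf T})(\beta+o(1)).\tag{5.3}$$
The matrix on the right is dominated by $C(1+\Lambda(Y)^2)$. Also
$$\mathbb E[\bar p''/\bar p]=\mathbb E^0[\nabla^2p(Y|G)]=\mathbb E[GG^{\mathsf T}-I]=0.$$
Since $u$ is $\mathcal U_l$-measurable, Lemma 5.2 yields
$$\theta^{\mathsf T}\zeta=\alpha\mathbb E[\psi X\zeta]-\Gamma\theta^{\mathsf T}(1-\mathsf V_l)\zeta+o(1).$$
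Equivalently,
$$(\theta-\hat\theta)^{\mathsf T}\zeta=o(1),\qquad\hat\theta:=(\alpha X^*\psi+\mathsf V_l\theta\,\Gamma)(I+\Gamma)^{-1}.\tag{5.4}$$
Taking $\zeta$ to be the columns of $\hat\theta$, and using (5.2),
$$\hat\theta^{\mathsf T}\hat\theta=\hat\theta^{\mathsf T}\theta+o(1)=(I+\Gamma)^{-1}\Gamma+o(1)=F(q_l)+o(1).$$

Now let $\zeta\in\mathrm{ran}\,\mathsf V_{l+1}$, and apply Lemma 5.1 with $l'=l+1$. Conditioning further on $I_{l+1}^c$ leaves $G$ Gaussian with the same covariance. Its mean is also unchanged, because a Gaussian law cannot be bounded by a multiple of a distinct translate.

So (5.3) holds on $I_{l+1}^c$, with $\bar{\mathcal U}_{l+1}$ as the conditioning field. The event $I_{l+1}$ has measure at most $\varepsilon$. By the domination above and Cauchy–Schwarz, it contributes at most $\delta_L|\zeta|$.

Thus (5.4) holds for such $\zeta$ up to an error $\delta_L|\zeta|$. It follows that $|\mathsf V_{l+1}(\theta-\hat\theta)|\le\delta_L+o(1)$, which proves (5.1).

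Finally, take $\bar q$ as in Assumption 3, and $L$ so large that $F(\bar q)+\delta_LI\preceq\bar q$. Induction gives $RR^{\mathsf T}\preceq q_L\preceq\bar q$. Letting $\bar q\to q_{\rm Bayes}$ gives a contradiction. ∎

## 6 Optimality of AMP: Proof of Theorem 2.2

### 6.1 Achievability

Suppose first that the $h_t$ are bounded and smooth, with bounded derivatives. Draw independent uniforms $\omega_i$. Let $\mathbf h_t\in\mathbb R^n$ have entries $h_t(y_i,\omega_i,z_{1,i},\dots,z_{t-1,i})$, and iterate
$$w_t=\frac1dX^{\mathsf T}\mathbf h_t-\alpha\sum_{s<t}\mathbb E[h_tg_s]\,w_s,\qquad z_t=Xw_t-\mathbf h_t.\tag{6.1}$$
State evolution [BM11, JM13; MZ26, Section 7] states that, in probability,
$$W_*^{\mathsf T}w_t\to\lambda_t,\qquad w_s^{\mathsf T}w_t\to\lambda_s^{\mathsf T}\lambda_t+\delta_{st},$$
and that the empirical law of $(y_i,\omega_i,W_*^{\mathsf T}x_i,z_{\le T,i})$ converges to the law of $(Y,\omega,G,Z_{\le T})$.

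Orthonormalizing $\sum_tw_tc_t^{\mathsf T}$ therefore achieves the pair in Definition 2.1. Each iteration takes one pass. Only the $w_t$ need be stored, to $O(\log d)$ bits per entry, since $z_{\le t,i}$ can be recomputed when row $i$ is read.

Every AMP system is an $L^2$ limit of smooth ones. To see this, proceed by induction on $t$: approximate $h_t$ by a smooth function, take the earlier approximations accurate enough, and apply Gram–Schmidt. This proves (b).

### 6.2 Upper bound

**Step 1: Running Bayes AMP first.** For an AMP system put $\Gamma_t=\sum_{s\le t}\lambda_s\lambda_s^{\mathsf T}$ and $q_t=\Gamma_t(I+\Gamma_t)^{-1}$. With $\hat G=\mathbb E[G\mid Z_{\le t}]\sim\mathsf N(0,q_t)$, we have
$$G-\sum_{s\le t}\lambda_sg_s=(I-q_t)^{-1}(G-\hat G).$$
The conditional mean of this vector given $(Y,\omega,Z_{\le t})$ is $\psi_{q_t}$. Hence $\lambda_s=\alpha\mathbb E[h_s\psi_{q_t}]$ whenever $h_s$ is a function of $(Y,\omega,Z_{\le t})$.

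Bessel's inequality gives $q_{t+1}\preceq F(q_t)$. Thus every AMP system satisfies
$$\Gamma_T\preceq\Gamma_{\rm Bayes}:=q_{\rm Bayes}(I-q_{\rm Bayes})^{-1}.\tag{6.2}$$
Conversely, appending such functions until their span contains the entries of $\psi_{q_t}$ turns $q_t$ into $F(q_t)$. Given $\delta>0$, we can therefore fix a smooth system with $\operatorname{Tr}(\Gamma_{\rm Bayes}-\Gamma_T)\le\delta$.

Run (6.1) for this system, adding an independent $\mathsf N(0,I_d)$ vector to each $X^{\mathsf T}\mathbf h_t$. This does not change state evolution. Let $V=\mathrm{span}(W_*,w_1,\dots,w_T)$, and decompose the output of the given algorithm as
$$\hat W=W_*K+\sum_{t\le T}w_tc_t^{\mathsf T}+W_\perp,\qquad W_\perp\perp V.$$

Let $Q$ and $Q'$ project on $\mathrm{span}(w_t)$ and $\mathrm{span}(w_t,\hat W)$. Running both algorithms is frugal, so Theorem 2.3 gives
$$W_*^{\mathsf T}(Q'-Q)W_*\preceq q_{\rm Bayes}-q_T+o_P(1).$$
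Also $W_*^{\mathsf T}(Q'-Q)\hat W=(I-q_T+o_P(1))K$. Hence $|K|\le C\sqrt\delta+o_P(1)$.

**Step 2: Applying Theorem 3.2.** Condition on $W_*$, $XW_*$, the labels, the $\omega_i$, and all $w_t$ and $Xw_t$. Let $\mathbf H=[\mathbf h_1,\dots,\mathbf h_T]$. By Gaussian conditioning, the restriction of $X$ to $V^\perp$ has i.i.d. $\mathsf N(0,(I+\mathbf H\mathbf H^{\mathsf T})^{-1})$ columns. It therefore has the law of
$$X'-\mathbf H(I+\mathbf H^{\mathsf T}\mathbf H)^{-1}(\mathbf H^{\mathsf T}X'+N'),\tag{6.3}$$
where $X'$ and $N'$ are independent standard Gaussian matrices.

An algorithm reading $X'$ can store $\mathbf H^{\mathsf T}X'$ to accuracy $d^{-3}$ in one pass. It can then produce any row of (6.3) from the same row of $X'$, with $N'$ as part of its seed. The rounding error is absorbed into $N'$ at a cost $o(1)$ in total variation.

So $W_\perp$ is the output of a frugal algorithm reading $X'$. Apply Theorem 3.2 with $\Upsilon=(Y,\omega,G,Z_{\le T})$. With high probability, the rows of $X'W_\perp$ are described to any prescribed accuracy by a causal control $(c'_t,g'_t,h'_t)$.

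By (6.3), $XW_\perp$ is asymptotically the projection of $X'W_\perp$ orthogonal to the columns of $\mathbf H$. This amounts to projecting each $h'_t$ orthogonally to $h_1,\dots,h_T$, which preserves Definition 3.1.

Add to $(h'_t)_t$ an independent centered $\mathcal G_0$-measurable vector with covariance $I/\alpha-\mathbb E[h'h'^{\mathsf T}]$, chosen to vanish with probability $1-\delta$. Then all the variables $\sqrt\alpha h_t$ and $\sqrt\alpha h'_t$ are orthonormal. Up to an error that vanishes with $\delta$, the empirical law of $(y_i,\hat W^{\mathsf T}x_i)$ is the law of
$$\Big(Y,\ \sum_tc_t(Z_t+h_t)+\sum_tc'_t(g'_t+h'_t)\Big).\tag{6.4}$$

**Step 3: Realizing the control by AMP.** Each $g'_t$ is independent of the past. Hence the joint law of $(Y,\omega,Z_{\le T},g',h')$ is reproduced by functions
$$h'_t=h'_t(Y,\omega,Z_{\le T},g'_{<t},\omega')$$
with an independent uniform $\omega'$, which can be encoded together with $\omega$. These functions do not use $G$.

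We extend the AMP system by new variables $Z'_t=\lambda_t'^{\mathsf T}G+g_{T+t}$. Let $\tilde g_t$ be the standard Gaussian quantile transform of $Z'_t$, conditionally on $(Y,\omega,\omega',Z_{\le T},Z'_{<t})$. Use the nonlinearity $h'_t$ with $\tilde g_{<t}$ in place of $g'_{<t}$.

Then $(Y,\omega,Z_{\le T},\tilde g,h')$ has exactly the law above. In particular the nonlinearities are orthonormal, so the extension is an AMP system.

By (6.2), $\sum_t|\lambda'_t|^2\le\delta$. The quantile coupling minimizes mean square distance, so $\mathbb E(Z'_t-\tilde g_t)^2\le|\lambda'_t|^2$. Replacing $\tilde g_t$ by $Z'_t$ thus changes (6.4) by $O(\sqrt\delta)$ in $L^2$.

With coefficients $(c_t,c'_t)$, the extended system also matches the overlap and Gram matrix of $\hat W$ up to $O(\sqrt\delta)$. Normalizing the coefficients and letting $\delta\to0$ proves (a). ∎

## References

- [AC15] A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 2015.
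- [Ajt02] M. Ajtai. Determinism versus nondeterminism for linear time RAMs with memory restrictions. *J. Comput. System Sci.*, 2002.
- [BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.
- [BRS93] A. Borodin, A. Razborov, R. Smolensky. On lower bounds for read-$k$-times branching programs. *Comput. Complexity*, 1993.
- [BSSV03] P. Beame, M. Saks, X. Sun, E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM*, 2003.
- [CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- [DH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- [FJSW26] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
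- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- [HSS26] B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
- [IJKW10] R. Impagliazzo, R. Jaiswal, V. Kabanets, A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM J. Comput.*, 2010.
- [JM13] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2013.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- [MW24] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. *Inf. Inference*, 2024.
- [MZ26] A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
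- [PTW10] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- [Raz18] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *J. ACM*, 2018.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

## A Appendix for Section 4: Proof of Lemma 4.2

Conditional Gaussianity passes to $L^2$ limits. We may therefore assume that $v$ is tracked and that $P(C')>0$. Write $\mathcal F=\mathcal F^l_{\sigma\cup\tau}$ and $\bar v=\mathsf E_{\mathcal F}v$. In this proof $o(\cdot)$ refers to $d\to\infty$.

Let $a_d=-\log\mathbb P(\mathcal E_d)=o(d)$. Let $b_d=o(d^2)$ be $n$ plus the logarithm of the number of transcripts. Choose integers $s$ and $M\to\infty$ with
$$s=o(d),\qquad M+a_d=o(s),\qquad b_d=o(Ms).$$
Given the data, draw a uniform $s$-subset $J$ of $C'$ (empty if $C'$ is too small). Let $\mathbb Q$ be the resulting law conditioned on $\mathcal E_d$. Below, $\mathrm{KL}$ is relative entropy with respect to a standard Gaussian.

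**Step 1: Many continuations reveal little about $X_J$.** Let $\mathcal Z=(J,\Pi_{l'},X_{J^c})$. Let $\mathcal Z_0$ consist of $J$, $\Pi_l$, and the rows outside $J$ that enter $\mathcal F$. Thus $(X_J,\mathcal Z_0)$ carries the same information as $(\mathcal F,J)$, and $v$ is a function of $\mathcal Z$.

Only the segments in $\tau$ read $J$. By (4.2), before conditioning on $\mathcal E_d$, the law of $X_J$ given $\mathcal Z$ depends only on $\mathcal Z_0$. Conditioning on $\mathcal E_d$ costs relative entropy $a_d$, and $(J,\Pi_{l'})$ has entropy at most $b_d$. Hence, under $\mathbb Q$,
$$I(X_J;\mathcal Z\mid\mathcal Z_0)\le a_d,\qquad\mathrm{KL}(X_J\mid\mathcal Z_0)\le a_d+b_d.$$

Draw $M$ copies of the experiment under $\mathbb Q$, independent given $(\mathcal F,J)$, and index them by superscripts. They share $X_J$, $\bar v$, and the restrictions to $J$ of the vectors local at time $l$.

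Let $\mathbf a$ list these restrictions for a slowly growing number of bounded local vectors, with slowly growing precision, so that its entropy is $o(Ms)$. By conditional independence of the copies,
$$\mathrm{KL}(X_J\mid\mathcal Z^1,\dots,\mathcal Z^M,\mathbf a)\le(M+1)a_d+b_d+o(Ms)=o(Ms).$$

Apply Gram–Schmidt to $v^1,\dots,v^M$, completing arbitrarily when a vector is dependent, to get orthonormal $e^1,\dots,e^M$. By the chain rule, there is $j\in[M/2,M]$ for which $g=X_Je^j$ satisfies
$$\mathrm{KL}(g\mid\mathcal Z^1,\dots,\mathcal Z^M,\mathbf a,X_Je^1,\dots,X_Je^{j-1})=o(s).\tag{A.1}$$

**Step 2: The variance.** Let $Q$ project on $\mathrm{span}(e^1,\dots,e^{j-1})$. Then
$$X_Jv^j=z+\kappa g,\qquad z=X_JQv^j,\qquad\kappa=|(1-Q)v^j|.$$
The other copies are functions of $\mathcal F$, $J$ and independent randomness, and $J$ takes $e^{o(d)}$ values. So (4.3) gives $Q(v^j-\bar v)\to0$ in probability.

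For the same reason, the residuals $v^i-\bar v$ are pairwise asymptotically orthogonal. The average of $v^1,\dots,v^{j-1}$ therefore tends to $\bar v$, and $(1-Q)\bar v\to0$. Hence $\kappa$ tends to $\kappa_0=\lim|v-\bar v|$.

Choose $i$ uniformly in $J$. In copy $j$, it is uniform in $C'$. By (A.1), superadditivity of relative entropy and Pinsker's inequality, $g_i$ is asymptotically standard normal and independent of $(z_i,\mathbf a_i)$. Both $|X_Jv^j|^2$ and $|g|^2$ are $O_P(s)$, and hence so is $|z|^2$.

A subsequential limit in law gives, on an extension of $(\Omega,P(\cdot\mid C'))$,
$$Xv=z+\kappa_0g,\qquad g\sim\mathsf N(0,1)\text{ independent of }(z,\mathcal U_l).\tag{A.2}$$

**Step 3: The mean.** We show that $z$ and $Xv$ are conditionally independent given $\mathcal U_l$. With (A.2), this implies that the law of $Xv$ given $\mathcal U_l$ is $\mathsf N(z,\kappa_0^2)$, as required.

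Let $\phi$ be Lipschitz with $|\phi|\le1$. Let $f$ be $\mathbf 1_{C'}$ times a tracked Lipschitz function of $Xv$ and local vectors, with $|f|\le1$ and $\|\mathsf U_lf\|\le\delta$. By density, it suffices to show that $|\mathbb E[f\phi(z)\mid C']|\le C\sqrt\delta$.

The restriction of $\mathsf E_{\mathcal F}f$ to $C^l_\tau$ is local. So in the limit,
$$\|\mathsf E_{\mathcal F}f\|^2=\langle f,\mathsf E_{\mathcal F}f\rangle\le\delta\|\mathsf E_{\mathcal F}f\|.$$
Round $f$ to multiples of $\delta$. By (4.3), for any $e^{o(d)}$ many $\mathcal F$-measurable vectors $\mathbf m\in[-1,1]^n$,
$$\max_{\mathbf m}|\langle f,\mathbf m\rangle|\le2\delta+o_P(1).\tag{A.3}$$

Order $J$ at random as $i_1,\dots,i_s$. In copy $j$, put
$$m_t=\mathbb E_{\mathbb Q}[f_{i_t}\mid\mathcal F,\ i_1,\dots,i_s,\ f_{i_1},\dots,f_{i_{t-1}}].$$
By symmetry, $m_t$ is the entry $i_t$ of a vector $\mathbf m$ determined by $\mathcal F$, the sets $\{i_1,\dots,i_{t-1}\}$ and $\{i_{t+1},\dots,i_s\}$, and the values of $f$ on the first set. There are $e^{o(d)}$ such vectors.

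Given the data and the other indices, $i_t$ is uniform on $C'$ minus $s-1$ rows. So (A.3) gives
$$\mathbb Em_t^2=\mathbb E[f_{i_t}m_t]\le C\delta+o(1).$$

Finally, $z$ lies in the column space of $X_JQ$. This space has dimension less than $M$ and is determined by $(\mathcal F,J)$ and the other copies. Since $|z|^2=O_P(s)$, with high probability $\phi(z)$ is within $o(\sqrt s)$ of one of $e^{o(s)}$ vectors in $[-1,1]^J$ determined by the same information.

Azuma's inequality and a union bound over these vectors give
$$\sum_t(f_{i_t}-m_t)\phi(z_{i_t})=o_P(s).$$
Hence $|\mathbb E[f_i\phi(z_i)]|\le C\sqrt\delta+o(1)$. ∎

## B Appendix for Section 5: Proof of Lemma 5.1

Given $(\theta,X,y)$, flag each row independently with probability $\chi_i=\inf_gp(y_i|g)/p(y_i|\theta^{\mathsf T}x_i)$. Conditionally on $\theta$, the labels and the flags, the rows are independent and the flagged ones are standard Gaussian.

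Repeat Appendix A with $J$ drawn from the flagged rows of $C'$. Add $\theta$, the labels and the flags to $\mathcal Z$, and add the labels to $\mathcal Z_0$. The law of $X_J$ given $\mathcal Z$ again depends only on $\mathcal Z_0$, so Steps 1 and 2 are unchanged.

By Hoeffding's inequality, sums over flagged rows agree with $\chi$-weighted sums up to $o(n)$, simultaneously for any $e^{o(d)}$ bounded vectors determined by $(\theta,X,y)$. Step 3 therefore holds with $\chi f$ in place of $f$ in its hypothesis and in (A.3).

We obtain the conclusion of Lemma 4.2 under the measure proportional to $\chi\,dP=\inf_gp(Y|g)\,dP^0$. The factor $\inf_gp(Y|g)$ is positive and $\mathcal U_l$-measurable, so it does not affect conditional laws. ∎

## C Appendix for Section 3: Proof of Corollary 3.3

Condition on $W_*$, $XW_*$ and the labels. Apply Theorem 3.2 to the restriction of $X$ to the orthogonal complement of $W_*$, with $\Upsilon=(Y,G)$. It remains to bound
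$$\mathbb E\,\mathsf h\Big(Y,\ r^{\mathsf T}G+\sum_jc_jg_j+\Xi\Big),\qquad\Xi=\sum_jc_jh_j,$$
for a causal control with $\sum_jc_j^2=1-t_0$, where $t_0=|r|^2$. By $L^1$ continuity of $\mathsf F$, we may assume that $\mu$ is a step function.

Embed the steps $c_jg_j$ in a Brownian motion $(M_t)_{t\in[t_0,1]}$ started at $r^{\mathsf T}G$. Let $\Xi_t$ be the conditional mean of $\Xi$ at time $t$. During step $j$, the sum $\sum_{i\le j}c_ih_i$ is already known. Therefore
$$\mathbb E\,\Xi^2\le(1-t_0)/\alpha,\qquad\mathbb E(\Xi-\Xi_t)^2\le(1-t)/\alpha.$$

Put $v_t=\gamma(t_0)\Xi_{t_0}+\int_{t_0}^t\gamma\,d\Xi$. Integration by parts gives $\Xi=\mathsf cv_1+\int_{t_0}^1\mu v\,dt$. Since $\gamma$ is increasing, it also gives
$$\mathsf c\,\mathbb Ev_1^2+\int_{t_0}^1\mu\,\mathbb Ev_t^2\,dt=\gamma(t_0)\,\mathbb E\,\Xi^2+\int_{t_0}^1\mathbb E(\Xi-\Xi_t)^2\,d\gamma(t)\le\frac1\alpha\int_{t_0}^1\gamma\,dt.$$

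Now use the terminal condition for $f_Y$, then Itô's formula and completion of the square, as in [AC15]:
$$\mathbb E\Big[\mathsf h(Y,M_1+\Xi)-\frac{\mathsf c}2v_1^2-\frac12\int\mu v^2\Big]\le\mathbb E\Big[f_Y\Big(1,M_1+\int\mu v\Big)-\frac12\int\mu v^2\Big]\le\mathbb Ef_Y(t_0,r^{\mathsf T}G).$$
The last two displays give $\mathbb E\,\mathsf h(Y,M_1+\Xi)\le\mathsf F(\mu,\mathsf c,r)$. ∎
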